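# The kNN-based Conditional Independence Test mCMIkNN: A Counterexample to Its Validity Theorem and a Short Proof for Finite-Valued Conditioning Variables

Claude

*Autonomous unpublished manuscript*

## Overview

Huegle, Hagedorn, and Schlosser [5] introduce the conditional independence (CI) test `mCMIkNN`. Their main result [5, Thm. 1] asserts that its type I error is at most the nominal level under the assumptions recalled below. **We do not prove that theorem at full strength, because it is false.** It fails in finite samples, as stated in the appendix of [5], and it fails asymptotically: for one fixed discrete null distribution, the type I error tends to one along a subsequence.

What we can prove is asymptotic validity when $Z$ takes finitely many values and $X,Y$ are arbitrary. The proof is short and gives an explicit error term. The counterexample shows that "finitely" cannot be replaced by "countably".

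Section A fixes the assumptions and the test. Section B contains the counterexample, the validity proof, and an examination of the power theorem [5, Thm. 2]. Section C treats the causal discovery theorem [5, Thm. 3]. Both of these also fail as stated, and we prove versions for finite-valued data. Section D lists the limitations.

## A `mCMIkNN`: Assumptions and Definition

In this section, we set up the problem and relate it to earlier work. Let $(x_i,y_i,z_i)_{i=1}^n$ be i.i.d. from a law $P_{XYZ}$ on a Euclidean space with the maximum norm. We test $H_0: X\perp\!\!\!\perp Y\mid Z$ against its negation $H_1$.

**Assumptions 1** (from [5]).

- *(A1) $P_{XY|Z}$ is non-singular, with a bounded density $f$ relative to $P_{X|Z}\times P_{Y|Z}$.*
- *(A2) The atoms of $P_{XYZ}$ form a countable, nowhere dense set.*
- *(A3) $k_{CMI}\to\infty$ and $k_{CMI}/n\to0$.*
- *(A4) $k_{perm}\to\infty$ and $k_{perm}/n\to0$.*

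Non-singularity [5, Def. 1] is automatic for discrete laws, and all our counterexamples are discrete.

**Test Statistic:** The statistic is the estimator of conditional mutual information (CMI) of Mesner and Shalizi [9]. Let $\rho_i$ be the distance from observation $i$ to its $k_{CMI}$-th nearest neighbor. Let $n_{W,i}$ count the other observations at distance at most $\rho_i$ in the coordinates $W$. Then
$$\xi_i=\psi(n_{XYZ,i})-\psi(n_{XZ,i})-\psi(n_{YZ,i})+\psi(n_{Z,i}),\qquad \hat I(x)=\max\Big\{0,\frac1n\sum_{i=1}^n\xi_i\Big\}.$$
The digamma function $\psi$ is strictly increasing, with $\psi(t)=\log t+O(1/t)$. We suppress $y$ and $z$, which are never permuted.

**Local Permutations:** The scheme builds on that of Runge [12]. Let $\sigma_i$ be the distance from $z_i$ to its $k_{perm}$-th nearest neighbor, and put $\tilde{\mathbf z}_i=\{j\ne i:\|z_j-z_i\|\le\sigma_i\}$. For $i=1,\dots,n$ in turn, shuffle the entries of $x$ in the positions $\tilde{\mathbf z}_i$ by an independent uniform permutation $\pi^i$. The result is $x\circ\pi$, where $\pi=\pi^1\circ\dots\circ\pi^n$. Independent repetitions give $x^{(1)},\dots,x^{(M)}$, where $M=M_{perm}$.

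With $S=\#\{m:\hat I(x^{(m)})\ge\hat I(x)\}$, the p-value is $(1+S)/(1+M)$. The test at level $\alpha\in[0,1]$ is therefore
$$\Phi_n=\mathbb I\{S<s\},\qquad s=\lfloor\alpha(1+M)\rfloor .$$

A *stratum* is the set of all indices that share a value of $z$. If the stratum $C$ of $i$ has more than $k_{perm}$ elements, then $\tilde{\mathbf z}_i=C\setminus\{i\}$.

We worked from the appendix of [5], which describes the neighbor sets and the p-value but does not reprint the algorithm listings. The composition of the shuffles and the exact form of $\hat I$ follow our recollection of those listings. The main counterexample does not depend on these conventions, as noted after Lemma 1.

**Earlier Work:** Shah and Peters [13] show that a test with level $\alpha$ for all absolutely continuous nulls has power at most $\alpha$ against absolutely continuous alternatives. This already makes the finite-sample form of [5, Thm. 1] incompatible with [5, Thm. 2]. Kim et al. [7] trace the difficulty to a lack of repeated values of $Z$.

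The closest work is by Sutherland [15], who shows that even pointwise asymptotic level excludes consistency against all alternatives with densities. Her construction glues together components of rapidly decreasing mass, and we use the same device. These general results do not say which property a given test lacks. They also do not exclude valid and consistent tests for discrete $Z$, which exist [15, Prop. 1.2]. The failures below are thus due to the procedure itself.

## B `mCMIkNN`: Proofs on Robustness

In this section, we disprove validity in general (Sec. B.1), prove it for finite-valued $Z$ (Sec. B.2), and examine power (Sec. B.3).

### B.1 Proof of Theorem 1: Failure of Type I Error Control

**Theorem 1 (Invalidity of $\Phi_n$).** *Let $k_{CMI}$ and $k_{perm}$ be any sequences satisfying (A3) and (A4). There are a law satisfying $H_0$, (A1), and (A2), and sample sizes $n_j\to\infty$, such that*
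$$\lim_{j\to\infty}\mathbb E[\Phi_{n_j}]=1$$
*for all sequences $M_n$ and $\alpha_n\ge 1/(1+M_n)$ with $n\alpha_n\to\infty$.*

This includes every fixed level at which the test is able to reject. We take
$$Z\in\{0,2\}\cup\{3^{-l}:l\ge1\},\qquad X=\mathbb I\{0<Z<1\},\qquad Y=\mathbb I\{Z>0\}.\tag{1}$$
As $X$ and $Y$ are functions of $Z$, both $H_0$ and (A1) hold, with $f\equiv1$. The atoms lie in a closed countable subset of $\mathbb R^3$, which gives (A2). The value $Z=2$ matters only in Sec. C.

**Lemma 1 (One Rare Stratum Causes Rejection).** *Fix $j\ge2$ and a sample of the form (1) such that*

1. *the smallest positive value of $z$ is $h=3^{-j}$, and it occurs $L$ times, with $2\le L\le\min(k_{CMI},k_{perm})$;*
2. *the values $0$ and $3h$ occur, and each occurring value other than $h$ occurs more than $\max(k_{CMI},k_{perm})$ times.*

*Let $N$ be the number of zeros in $z$. If $\alpha\ge1/(1+M)$, then, given the sample,*
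$$\mathbb P(\Phi_n=0)\le \frac{M}{Ns}\le\frac2{\alpha N}.$$

*Proof.* Let $R$ and $O$ be the strata of $h$ and $0$. The occurring values nearest to $h$ are $0$, at distance $h$, and $3h$, at distance $2h$. Hence $\tilde{\mathbf z}_i=(R\cup O)\setminus\{i\}$ for $i\in R$, while every other shuffle stays inside one stratum. A permuted vector $x'$ therefore agrees with $x$ outside $R\cup O$. Let $\ell$ be the number of ones that $x'$ has in $R$.

First, we bound $\hat I(x')$. Since $Y$ is a $\{0,1\}$-valued function of $Z$, the $y$-coordinate has no effect on the counts when $\rho_i=0$ or $\rho_i\ge1$. Then $n_{XYZ,i}=n_{XZ,i}$ and $n_{YZ,i}=n_{Z,i}$, so $\xi_i=0$. This covers three kinds of indices:

- If $i\notin R\cup O$, then $\rho_i=0$.
- If $i\in O$, every other observation is at distance $0$ or at least $1$.
- If $i\in R$ and $x'_i=0$, all observations at distance less than $1$ belong to $R$. As $L-1<k_{CMI}$, we get $\rho_i\ge1$.

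There remain the $\ell$ indices $i\in R$ with $x'_i=1$. For these, only members of $R$ are closer than $2h$, and the whole stratum of $3h$ is at distance $2h$. Thus $\rho_i=2h$. It follows that $n_{YZ,i}=a$ and $n_{Z,i}=a+N$, where $a+1$ is the combined size of the strata of $h$ and $3h$. Also $n_{XYZ,i}\le n_{XZ,i}$, with equality when $x'=x$. With $c=\psi(a+N)-\psi(a)>0$, we obtain
$$\hat I(x)=Lc/n,\qquad \hat I(x')\le \ell c/n .$$
So $\hat I(x')\ge\hat I(x)$ forces $\ell=L$.

Second, we bound the probability that $\ell=L$. The last shuffle to touch $R$ is that of its largest index $i$. The set $R\cup O$ holds exactly $L$ ones at all times. For $\ell=L$, position $i$ must hold a one, and this shuffle must place the other $L-1$ ones on $R\setminus\{i\}$. Hence
$$\mathbb P(\ell=L)\le\binom{N+L-1}{L-1}^{-1}\le\frac1N .$$
Thus $\mathbb E[S]\le M/N$. Markov's inequality and $s\ge\alpha(1+M)/2$ finish the proof. □

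Note that the same proof works without the truncation at zero, with $\log$ in place of $\psi$ (as in [9] when there are ties), with $i$ included in $\tilde{\mathbf z}_i$, or with the shuffles in another order. It also works if each $x'_i$ is drawn independently from the values in the positions $\tilde{\mathbf z}_i$. In that case $\mathbb P(\ell=L)=\big(\frac{L-1}{N+L-1}\big)^L\le1/N$, because $N>L$.

*Proof of Theorem 1.* Put $n_1=4$ and $p_j=j/n_j$. For $j\ge2$, use (A3) and (A4) to choose $n_j\ge j2^jn_{j-1}$ so large that, at $n=n_j$, both $k_{CMI}$ and $k_{perm}$ lie in $[2j,\,n_jp_{j-1}/2)$. Then the $p_j$ decrease, and
$$n_{j-1}p_j\le2^{-j},\qquad n_jp_{j-1}\ge2^j .$$
In (1), let $\mathbb P(Z=3^{-j})=p_j$ and $\mathbb P(Z=2)=1/4$. Put the remaining mass, which is at least $3/8$, on $0$.

At $n=n_j$, each of the following events has probability tending to one.

- No value $3^{-l}$ with $l>j$ occurs. The expected number of such observations is at most $\sum_{l>j}n_{l-1}p_l\le2^{-j}$.
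- The count $L$ of $3^{-j}$ lies in $[2,2j]$. It has mean $j$ and variance at most $j$.
- Each of the $j+1$ remaining values occurs at least half as often as expected. These values have mass at least $p_{j-1}$, so by Chebyshev's inequality the failure probability is at most $4(j+1)2^{-j}$.

On these events, Lemma 1 applies with $N\ge n_j/8$. Hence $\mathbb P(\Phi_{n_j}=0)\le o(1)+16/(n_j\alpha_{n_j})\to0$. □

Note that the failure already occurs with the parameters used in [5]: $k_{CMI}=25$, $k_{perm}=5$, $M=100$, and $\alpha=0.05$. Let $n=1000$, and let $Z$ in (1) take the values $0,\frac19,\frac13$ with probabilities $0.5$, $0.003$, $0.497$. Then $\mathbb P(2\le L\le5)>0.717$, and both other strata have at least $400$ elements except with probability below $10^{-6}$. On this event, Lemma 1 bounds the acceptance probability by $100/(400\cdot5)=0.05$. **The type I error therefore exceeds $0.68$.**

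The example also locates a gap in the proof in [5]. Its Eq. (3) expresses a Kullback–Leibler divergence as a sum of $n$ terms, and convergence to zero is then argued for one fixed $z_i$ at a time. This does not control the sum. In our example, every fixed value of $Z$ eventually has $\sigma_i=0$, but at each $n_j$ a new value is rare.

### B.2 Proof of Theorem 2: Type I Error Control for Finite-Valued $Z$

The classical rank argument [2,3] needs permutations that are uniform on a group, and other permutation laws can invalidate it, cf. [11]. We show that $\pi$ is nearly uniform on a group. The Monte Carlo step is then a binomial integral, as in [10].

**Theorem 2 (Validity of $\Phi_n$ for Finite-Valued $Z$).** *Let $H_0$ hold, with $X$ and $Y$ arbitrary, and let $Z$ take finitely many values, with probabilities $p_1,\dots,p_r>0$. For all $\alpha\in[0,1]$, $M\ge1$, and $1\le k_{CMI},k_{perm}<n$,*
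$$\mathbb E[\Phi_n]\le\alpha+\frac{2k_{perm}}{n}\sum_{l=1}^r\frac1{p_l}.\tag{2}$$
*In particular, (A4) alone gives $\limsup_n\mathbb E[\Phi_n]\le\alpha$.*

*Proof.* Condition on $(y,z)$ and put $\delta=\sum_C1/|C|$, summed over the strata. It suffices to show that
$$\mathbb P(\Phi_n=1\mid y,z)\le\alpha+k_{perm}\,\delta.\tag{3}$$
Indeed, $B\sim\mathrm{Bin}(n,p)$ satisfies $\mathbb E[B^{-1};B\ge1]\le2\,\mathbb E[(B+1)^{-1}]\le2/(np)$, so taking expectations gives (2).

If some stratum has at most $k_{perm}$ elements, (3) is trivial. Otherwise, $\pi$ belongs to the group $G$ of permutations that preserve every stratum.

First, $\pi$ is within total variation distance $\delta$ of the uniform law on $G$. Let $a<b$ be the first two indices of a stratum $C$. Then $\pi^a$ and $\pi^b$ are uniform on the stabilizers $H_a$ and $H_b$ of $a$ and $b$ in the symmetric group of $C$. Their product is uniform on the set $H_aH_b$, whose size is
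$$\frac{|H_a|\,|H_b|}{|H_a\cap H_b|}=\frac{(|C|-1)!^2}{(|C|-2)!}=\Big(1-\frac1{|C|}\Big)|C|!\,.$$
Its distance from the uniform law is thus $1/|C|$. Further independent shuffles preserve the uniform law, so they cannot increase this distance. The strata are shuffled independently, and summing over them proves the claim.

Second, let $q(x)$ be the fraction of $g\in G$ with $\hat I(x\circ g)\ge\hat I(x)$. As $G$ is a group, $q(x\circ g)$ is the fraction of the list $(\hat I(x\circ g'))_{g'\in G}$ that is at least $\hat I(x\circ g)$. Hence $q(x\circ g)\le u$ for at most a fraction $u$ of all $g$. Under $H_0$, each $x\circ g$ has the same conditional law as $x$. Averaging over $g$ gives $\mathbb P(q(x)\le u\mid y,z)\le u$.

Third, given $x$, the count $S$ is binomial with success probability at least $q(x)-\delta$. Put $F(v)=\mathbb P(\mathrm{Bin}(M,v)<s)$ on $[0,1]$, and $F(v)=1$ for $v<0$. This function is non-increasing, and the beta integral gives $\int_0^1F=s/(1+M)\le\alpha$. Therefore
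$$\mathbb P(\Phi_n=1\mid y,z)\le\mathbb E[F(q(x)-\delta)\mid y,z]\le\int_0^1F(u-\delta)\,du\le\delta+\alpha .\qquad□$$

Note that the proof uses no property of $\hat I$, and neither (A1) nor (A2). The constant $2$ in (2) cannot be made arbitrarily small. To see this, fix $M$ and $\alpha\in[\frac1{1+M},1)$, and take $k_{CMI}=k_{perm}$ satisfying (A4). In the three-point example, give $0$ the mass $1/2$ and $\frac19$ the mass $k_{perm}/(2n)$. The error term in (2) tends to $4$, while the type I error tends to one by Lemma 1.

### B.3 Proof of Theorem 3: Type II Error Control

In [5, Thm. 2], the type II error is claimed to vanish under (A1)–(A4).

**Theorem 3 (Power of $\Phi_n$).**

*(a) Let $k_{CMI}=\lceil3\sqrt n\rceil$ and $k_{perm}=\lceil5\sqrt n\rceil$, and fix $M$ and $\alpha<1$. Some law satisfying $H_1$, (A1), and (A2) has $\liminf_n\mathbb E[\Phi_n]=0$.*

*(b) If $(X,Y,Z)$ takes finitely many values, $H_1$, (A3), and (A4) hold, and $\log M=o(n)$, then $\mathbb P(S=0)\to1$. Hence the power tends to one whenever $\alpha\ge1/(1+M)$.*

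Both parts use the following observation.

**Lemma 2 (Shuffled Shares).** *Let $D$ be a set of $d\ge2$ indices such that $\tilde{\mathbf z}_i=D\setminus\{i\}$ for $i\in D$ and no other $\tilde{\mathbf z}_i$ meets $D$. Within $D$, let a value $u$ of $x$ have share $a$, and a value $v$ of $y$ have share $b$. For $t>0$, the share of $(u,v)$ after permutation is within $t+3/d$ of $ab$, except with probability at most $2e^{-2dt^2}$.*

*Proof.* Condition on everything before the last shuffle in $D$. The count of $(u,v)$ among the $d-1$ shuffled positions is hypergeometric, with mean within $2$ of $abd$. The remaining position adds at most $1$. By [4], a hypergeometric variable with at most $d$ draws deviates from its mean by more than $td$ with probability at most $2e^{-2dt^2}$. □

*Proof of Theorem 3.* (a) Put $n_0=1$. For $j\ge1$, let $w_j=2^{-j-1}/n_{j-1}$, choose an integer $r_j$ with $w_j\log r_j\ge j$, and let $n_j=(8r_j/w_j)^2$. *Block* $j$ consists of the atoms
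$$\Big(t,\;t,\;3j+\frac{t}{3r_j}\Big),\qquad t\in\{3u,3u+1\},\quad u=0,\dots,r_j-1 .$$
Each has mass $4/\sqrt{n_j}$, so the block has mass $w_j$. The two atoms with the same $u$ form a *pair*. Split the remaining mass, at least $1/2$, equally between $(0,0,0)$ and $(1,1,0)$. Then $H_1$ holds, $f\le2$, and the set of atoms is locally finite.

Take $n=n_j$. The expected number of observations from later blocks is at most $2^{-j}$. There are at most $\sqrt n$ other atoms. Their expected counts are $4\sqrt n$ in block $j$ and at least $8\sqrt n$ elsewhere. By Chernoff's bound, with probability tending to one, no later block is observed and all these counts are within $1\%$ of their means. We work on this event, with $j$ large.

In the original sample, all $\rho_i=0$. Hence $\xi_i=0$ if $z_i\ne0$, and $\xi_i\le1$ if $z_i=0$. So $\hat I(x)\le1$.

An atom of block $j$ has fewer than $k_{perm}$ observations, while its pair has more. All other strata also have more. Hence Lemma 2 applies to each pair of block $j$ and to the stratum of $0$. With probability tending to one, for every $m$, each of the four combinations of $(x^{(m)},y)$ in each of these sets has share between $0.2$ and $0.3$. For the permuted sample, this gives the following.

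- In earlier blocks, nothing changes, and $\xi_i=0$.
- At $z_i=0$, we have $\rho_i=0$ and $\xi_i\ge\psi(n_{XYZ,i})-\psi(n_{Z,i})\ge-2$.
- In block $j$, each combination occurs at most $0.3\cdot8.08\sqrt n<k_{CMI}$ times, so $\rho_i=1$. Now $n_{XYZ,i}$, $n_{XZ,i}$, and $n_{YZ,i}$ all count the rest of the pair, whereas $n_{Z,i}$ counts the rest of the block. Thus $\xi_i\ge\log r_j-1$.

Consequently, $\hat I(x^{(m)})\ge0.99\,w_j(\log r_j-1)-2\to\infty$. The p-value therefore equals one with probability tending to one.

(b) Consider a data set whose empirical law is supported within, and sufficiently close to, a fixed finite law $P'$. For large $n$, (A3) makes all $\rho_i$ zero. Then $\hat I$ equals the CMI of the empirical law up to $O(1/n)$, so it is close to the CMI of $P'$.

With probability tending to one, this applies to the sample with $P'=P_{XYZ}$, whose CMI is positive. On that event, every stratum has size proportional to $n$, and so exceeds $k_{perm}$. By Lemma 2, the same then applies to each permuted sample with $P'=P_{X|Z}P_{Y|Z}P_Z$, whose CMI is zero, except with probability $O(e^{-cn})$ for some $c>0$. A union bound over the $M$ permutations completes the proof. □

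## C `mCMIkNN`-based Causal Discovery

In this section, we consider the PC algorithm run with `mCMIkNN` at level $\alpha_n=1/(1+M_n)$, where $M_n\to\infty$. In [5, Thm. 3], it is claimed to recover the true completed partially directed acyclic graph (CPDAG) with probability tending to one.

We use one standard fact [8,14]: if the law is Markov and faithful to a DAG and all CI decisions are correct, then PC returns the CPDAG of that DAG.

**Theorem 4 (Consistency of Causal Discovery).** *Assume (A3) and (A4).*

*(a) If $M_n=o(n)$, there is a law of three variables, Markov and faithful to a DAG and satisfying (A1) and (A2) for every test, for which the probability of recovering the CPDAG has lower limit zero.*

*(b) If finitely many finite-valued variables are Markov and faithful to a DAG, and $\log M_n=o(n)$, then that probability tends to one.*

*Proof.* (a) Take the law of Theorem 1, which is Markov to $X\leftarrow Z\to Y$. It is also faithful:

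- $X$ and $Y$ are dependent, since $X=1$ excludes $Y=0$.
- $X$ is a non-constant function of $Z$, even given $Y=1$.
- $Y$ is a non-constant function of $Z$, even given $X=0$.

Given $Z$, we have $f\equiv1$. Every other test involves a binary variable and an empty or binary conditioning set. There, $f$ is bounded by the reciprocal of the smallest positive conditional probability of that variable. Assumption (A2) holds as before.

The true CPDAG is $X-Z-Y$. PC returns it only if $X\perp\!\!\!\perp Y\mid Z$ is accepted, since separating $X$ and $Y$ by the empty set would make $Z$ a collider. By Theorem 1, this hypothesis is rejected along $n_j$ with probability tending to one. The same holds if $y$ is permuted instead of $x$: the two agree outside the stratum of $2$, which is farther than $1$ from all other observations, so the proof of Lemma 1 is unchanged.

(b) We use the union bound of [5,6], treating an empty conditioning set as a constant $Z$. There are finitely many possible tests. Each errs with probability tending to zero, by Theorem 2 under $H_0$ and by Theorem 3(b) under $H_1$. □

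## D Summary and Limitations

**Summary:** Assumptions (A1)–(A4) imply none of the three theorems of [5]. A single rare value of $Z$ can make the test reject a true null hypothesis. Asymptotic validity holds for finite-valued $Z$, with the explicit bound (2). Power and consistent causal discovery hold for finite-valued data when $\log M=o(n)$.

**Limitations:** Our positive results are narrower than the claims of [5]. In particular, we prove no guarantee for `mCMIkNN` with continuous $Z$. For permutations within disjoint bins, such guarantees are known under smoothness assumptions [1,7], and we leave open whether they extend to overlapping kNN shuffles. The counterexamples are constructed worst cases and do not contradict the simulations in [5].
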